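\documentclass[10pt,a4paper]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Consistency of the Deepest Point\\ in Hilbert Spaces}}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give an elementary proof of the theorem of Aaron, Cholaquidis, Fraiman and Ghattas on the convergence of the spatial deepest point along a weakly convergent sequence of distributions on a separable Hilbert space. The proof rests on one inequality between two vectors, and needs neither uniform convergence of the depth nor weak compactness. It also covers approximate maximizers, and it replaces the assumption that spheres have no mass by the assumption that the deepest point has none.
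\end{abstract}

\section{Introduction}

When a data set is too large to be processed at once, one can compute an estimate on each of several subsamples and then merge the results. The robust fusion method (RFM) of \citet{acfg} merges them by taking their deepest point for the spatial depth. Its theoretical basis is Theorem 1 of that paper: in a separable Hilbert space, if $P_n\to P$ weakly, and $P$ gives no mass to spheres and has a unique deepest point, then the deepest points of $P_n$ converge to that of $P$. This note gives a simpler proof of that theorem.

The original proof obtains the uniform convergence of the depth from the uniformity theorem of \citet{bt}, by means of an oscillation bound and a uniform estimate of the mass of small balls. It then appeals to the argmax argument, which in infinite dimension requires a further verification (see Remark \ref{sep}). A short proof of uniform convergence, with a dimension-free rate, was found recently by \citet{gyk}. It concerns empirical measures of iid samples in $\mathbb{R}^d$, and does not deal with the maximizers.

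A related line of work studies the spatial median, which minimizes $\mathbb{E}(\|X-x\|-\|X\|)$; see \citet{kem}. Its consistency was studied in the weak topology by \citet{cadre} and \citet{ger}, and in norm by \citet{cc} and \citet{romon}. The closest result to the one considered here is Theorem 3.7 of \citet{jaffe}, which covers medians of arbitrary weakly convergent distributions in a wide class of metric spaces. There one bounds the medians, extracts a weak limit, identifies it by lower semicontinuity, and obtains norm convergence from the Kadec--Klee property. Passing from medians to deepest points takes an extra step, because they can differ when there are atoms: the median of $\frac35\delta_0+\frac25\delta_1$ is $0$, while its deepest points form the interval $(0,1)$.

Our approach is easiest to see in a toy example. Place two landmarks in the plane, at $b=(1,0)$ and $c=(0,1)$. An observer who sees $b$ in the same direction as it is seen from the origin stands on the horizontal axis. If the same is true of $c$, the observer stands at the origin. The dimension plays no part in this reasoning: once the direction to a landmark is known, the only unknown is the distance to it, which is a single real number. We will show that the deepest points of $P_n$ asymptotically see the support of $P$ in the same directions as the deepest point of $P$ does. The only compactness then needed is that of a closed bounded interval.

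Section \ref{setup} contains the theorem and its proof. Section \ref{app} applies it to the RFM, and Section \ref{end} compares the proof with the earlier ones.

\section{A general setup for the deepest point}\label{setup}

Let $\HH\neq\{0\}$ be a real separable Hilbert space. Write $u(z)=z/\|z\|$ for the direction of $z\in\HH$, with the usual convention $u(0)=0$. For a Borel probability measure $Q$ on $\HH$ and $x\in\HH$, put
\[
S(x,Q)=\int u(z-x)\,dQ(z),\qquad D(x,Q)=1-\|S(x,Q)\|.
\]
The function $D$ is the spatial depth (see \citealp{ch}, and \citealp{vz}), and its maximizers are the deepest points of $Q$.

We use three textbook facts about a weakly convergent sequence $P_n\to P$ on a separable metric space \citep[Theorems 2.1, 2.7 and 2.8]{bil}:
\begin{itemize}
\item[(a)] $\liminf_n P_n(B)\geq P(B)$ for every open set $B$;
\item[(b)] $\int f\,dP_n\to\int f\,dP$ for every bounded measurable real function $f$ that is continuous at $P$-almost every point;
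\item[(c)] $P_n\otimes P_n\to P\otimes P$ weakly.
\end{itemize}
The support $\supp P$ consists of the points all of whose open neighbourhoods have positive mass. By separability, it has probability one.

\subsection{Consistency of the deepest point}

\citet{acfg} work under the following assumption.

\medskip
\noindent\textbf{H1} Every sphere $\{z:\|z-y\|=r\}$, with $y\in\HH$ and $r>0$, has $P$-measure zero.
\medskip

Each point lies on some sphere, so H1 implies that $P$ has no atoms. We need this at one point only.

\begin{thm}\label{main}
Let $P_n\to P$ weakly on $\HH$. Suppose that $\|S(\cdot,P)\|$ has a unique minimizer $\theta$, and that $P(\{\theta\})=0$, as is the case under H1. Then $\|x_n-\theta\|\to0$ for every sequence $(x_n)$ such that
\begin{equation}\label{near}
\sup_x D(x,P_n)-D(x_n,P_n)\to0 .
\end{equation}
In particular, for any choice of the maximizers,
\[
\argmax_x D(x,P_n)\to\argmax_x D(x,P).
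\]
If the $P_n$ are random and converge weakly to $P$ almost surely, this convergence holds almost surely.
\end{thm}

The proof uses the following classical computation, which underlies the Hilbert space inequality of \citet{dw}.

\begin{lem}\label{lem}
For all $v,w\in\HH$,
\[
(\|v\|+\|w\|)\,\|u(v)-u(w)\|^2\leq 2\,\langle u(v)-u(w),\,v-w\rangle .
\]
\end{lem}

\begin{proof}
If $v,w\neq0$, both sides equal $2(\|v\|+\|w\|)(1-\langle u(v),u(w)\rangle)$. If $w=0$, the inequality reads $\|v\|\leq2\|v\|$, and the case $v=0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The random case follows from the deterministic one, applied to each outcome. Translate so that $\theta=0$, and put
\[
d_x(z)=u(z)-u(z-x),\qquad \ell_x(z)=\|z\|+\|z-x\|\geq\|x\|.
\]
Integrating Lemma \ref{lem} with $v=z$ and $w=z-x$ gives, for every $Q$ and $x$,
\begin{equation}\label{key}
\int \ell_x\,\|d_x\|^2\,dQ\leq 2\,\langle S(0,Q)-S(x,Q),\,x\rangle .
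\end{equation}

\smallskip
\noindent\textbf{Step 1: $S(0,P)=0$.}
Suppose that $s=S(0,P)\neq0$. As $t\downarrow0$, the function $t/\ell_{ts}$ is bounded by $1/\|s\|$ and tends to $0$ at every $z\neq0$. By dominated convergence we can fix $t>0$ such that $x=ts$ satisfies $\int\ell_x^{-1}dP\leq1/t$. Let $\Delta=s-S(x,P)=\int d_x\,dP$. The Cauchy--Schwarz inequality and \eqref{key} give
\[
\|\Delta\|^2\leq\int\ell_x^{-1}\,dP\int\ell_x\,\|d_x\|^2\,dP\leq2\langle\Delta,s\rangle .
\]
Hence $\|S(x,P)\|=\|s-\Delta\|\leq\|s\|$, contrary to the uniqueness of the minimizer.

\smallskip
\noindent\textbf{Step 2: the directions converge.}
Since $u$ is continuous away from $0$, facts (b) and (c) yield
\begin{equation}\label{point}
\|S(0,P_n)\|^2=\iint\langle u(z),u(z')\rangle\,dP_n(z)\,dP_n(z')\to\|S(0,P)\|^2=0 .
\end{equation}
By \eqref{near}, $S(x_n,P_n)\to0$ as well. From \eqref{key} and $\ell_x\geq\|x\|$ we get (trivially so if $x_n=0$)
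\[
\int\|d_{x_n}\|^2\,dP_n\leq2\,\|S(0,P_n)-S(x_n,P_n)\|\to0 .
\]
Let $A=\supp P\setminus\{0\}$, so that $P(A)=1$, and fix $a\in A$. By (a), every open ball $B$ centred at $a$ has $\liminf_n P_n(B)>0$, and so $\inf_{z\in B}\|d_{x_n}(z)\|\to0$. The radius being arbitrary, $\inf_z\{\|z-a\|+\|d_{x_n}(z)\|\}\to0$. Let $a_n$ attain this infimum to within $1/n$. As $u$ is continuous at $a$,
\begin{equation}\label{dir}
a_n\to a\qquad\text{and}\qquad u(a_n-x_n)\to u(a).
\end{equation}

\smallskip
\noindent\textbf{Step 3: the points converge.}
By Step 1 the unit vectors $u(a)$, $a\in A$, have mean zero, so there are $b,c\in A$ with $u(b)\neq u(c)$. Take $b_n$ and $c_n$ as in \eqref{dir}, and let $r_n=\|b_n-x_n\|$. Lemma \ref{lem} gives
\[
r_n\,\|u(b_n-x_n)-u(c_n-x_n)\|^2\leq4\,\|b_n-c_n\|,
\]
so $(r_n)$ is bounded. Thus every subsequence has a further subsequence along which $r_n$ converges. Along it, $x_n=b_n-r_n\,u(b_n-x_n)$ converges in norm to some $x$, and it remains to show that $x=0$.

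For each $a\in A$, passing to the limit in $a_n-x_n=\|a_n-x_n\|\,u(a_n-x_n)$ gives $a-x=\|a-x\|\,u(a)$. Adding $a=\|a\|\,u(a)$ shows that $2a-x$ is a positive multiple of $u(a)$, that is, $u(a-x/2)=u(a)$. Integrating over $A$, we obtain $S(x/2,P)=S(0,P)$, and uniqueness forces $x=0$.
\end{proof}

\begin{rmk}\label{sep}
Besides uniform convergence, the standard argmax argument \citep[Theorem 5.7]{vdv} requires a well separated maximum:
\[
\sup_{\|x-\theta\|\geq\epsilon}D(x,P)<D(\theta,P)\qquad\text{for all }\epsilon>0 .
\]
In infinite dimension this does not follow from continuity and uniqueness alone, even on a bounded set, as the function $-\sum_k x_k^2/k$ on the unit ball of $\ell^2$ shows. This condition is not checked in \citet{acfg}. It does hold, being the case $P_n=P$ of Theorem \ref{main}.
\end{rmk}

\begin{rmk}
Several ingredients have earlier sources. The conclusion of Step 1 is classical for nonatomic $P$, where it follows from the existence and characterization of the spatial median \citep{kem}. Our derivation adapts the familiar cocoercivity argument that a short gradient step does not increase the norm of the gradient, with a step length resembling that of \citet{wei}. The double integral in \eqref{point} and the resulting pointwise convergence appear in \citet[Lemma 1 and Theorem 5]{virta}. The idea that mass lying in different directions pins down the median is behind Kemperman's uniqueness theorem and the variance inequalities of \citet{sch}. We have not seen the passage to norm convergence in Steps 2 and 3 elsewhere.
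\end{rmk}

\section{An application to the RFM}\label{app}

Fix the size of the subsamples. The estimates $\hat\theta_1,\hat\theta_2,\dots$ computed on disjoint subsamples of iid data are then iid random elements of $\HH$. Let $P$ be their distribution and $P_m$ the empirical measure of the first $m$ of them. In practice the depth is maximized only over these $m$ points, and condition \eqref{near} lets us treat that version too.

\begin{corollary}
Suppose that $\theta_0$ is the only zero of $S(\cdot,P)$ and that $P(\{\theta_0\})=0$. Then, almost surely, any maximizers of $D(\cdot,P_m)$ over $\HH$ converge to $\theta_0$ as $m\to\infty$. If $\theta_0\in\supp P$, so do any maximizers of $D(\cdot,P_m)$ over $\{\hat\theta_1,\dots,\hat\theta_m\}$.
\end{corollary}

\begin{proof}
Empirical measures of iid samples in a separable metric space converge weakly to the underlying distribution almost surely \citep[Theorem 11.4.1]{dud}. On that event the first claim is Theorem \ref{main}.

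For the second, take $\theta_0=0$ and let $y_m$ be a point of smallest norm among $\hat\theta_1,\dots,\hat\theta_m$. By (a), $y_m\to0$, so the images of $P_m$ under $z\mapsto z-y_m$ also converge weakly to $P$. Applying \eqref{point} to these images gives $D(y_m,P_m)\to1$. Since $D\leq1$, the deepest of the $m$ estimates satisfies \eqref{near}.
\end{proof}

\section{Concluding remarks}\label{end}

We have derived the consistency theorem of \citet{acfg} from Lemma \ref{lem} and the basic properties of weak convergence of measures. The simplifications are the following.
\begin{itemize}
\item The convergence of the depth is used at the single point $\theta$. This removes the Billingsley--Tops{\o}e theorem, the oscillation and small ball estimates, and the argmax argument.
\item In contrast with the proofs for spatial medians, there is no convex loss function, no existence theorem for medians, and no use of the weak topology of $\HH$. The one subsequence we extract comes from a bounded sequence of real numbers.
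\item The same argument works in every dimension and for distributions concentrated on a line. It needs no moment condition, and the $P_n$ may have atoms.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Aaron et~al.(2018)]{acfg}
Aaron, C., Cholaquidis, A., Fraiman, R. and Ghattas, B. (2018). Robust fusion methods for structured Big Data. arXiv:1804.01858.

\bibitem[Billingsley(1999)]{bil}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem[Billingsley and Tops{\o}e(1967)]{bt}
Billingsley, P. and Tops{\o}e, F. (1967). Uniformity in weak convergence. \emph{Z. Wahrsch. Verw. Gebiete} 7, 1--16.

\bibitem[Cadre(2001)]{cadre}
Cadre, B. (2001). Convergent estimators for the $L_1$-median of a Banach valued random variable. \emph{Statistics} 35, 509--521.

\bibitem[Chakraborty and Chaudhuri(2014)]{cc}
Chakraborty, A. and Chaudhuri, P. (2014). The deepest point for distributions in infinite dimensional spaces. arXiv:1402.2786.

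\bibitem[Chaudhuri(1996)]{ch}
Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} 91, 862--872.

\bibitem[Dudley(2002)]{dud}
Dudley, R. M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.

\bibitem[Dunkl and Williams(1964)]{dw}
Dunkl, C. F. and Williams, K. S. (1964). A simple norm inequality. \emph{Amer. Math. Monthly} 71, 53--54.

\bibitem[Gervini(2008)]{ger}
Gervini, D. (2008). Robust functional estimation using the median and spherical principal components. \emph{Biometrika} 95, 587--600.

\bibitem[Gnettner et~al.(2026)]{gyk}
Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

\bibitem[Jaffe(2024)]{jaffe}
Jaffe, A. Q. (2024). Fr\'echet means in infinite dimensions. arXiv:2410.17214, version of June 2026.

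\bibitem[Kemperman(1987)]{kem}
Kemperman, J. H. B. (1987). The median of a finite measure on a Banach space. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 217--230. North-Holland.

\bibitem[Romon(2022)]{romon}
Romon, G. (2022). Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces. arXiv:2211.00035.

\bibitem[Sch\"otz(2023)]{sch}
Sch\"otz, C. (2023). Variance inequalities for transformed Fr\'echet means in Hadamard spaces. arXiv:2310.13668.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vardi and Zhang(2000)]{vz}
Vardi, Y. and Zhang, C.-H. (2000). The multivariate $L_1$-median and associated data depth. \emph{Proc. Natl. Acad. Sci. USA} 97, 1423--1426.

\bibitem[Virta(2023)]{virta}
Virta, J. (2023). Spatial depth for data in metric spaces. arXiv:2306.09740.

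\bibitem[Weiszfeld(1937)]{wei}
Weiszfeld, E. (1937). Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum. \emph{T\^ohoku Math. J.} 43, 355--386.

\end{thebibliography}

\end{document}
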